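\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ow}{\mathcal O_\omega}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\gp}{\nabla^\perp}
\DeclareMathOperator{\curl}{curl}

\title{Long-Time Shape Design for the Navier--Stokes Equations\\ at Arbitrary Reynolds Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
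\maketitle

\begin{abstract}
We study time-averaged shape design for the planar Navier--Stokes equations without any smallness condition. The shape is static, its size is not restricted, and the force is a fixed steady shear such as Kolmogorov's. We prove that every steady flow in the observation region, however unstable, can be maintained to any accuracy and for all time by the walls of one bounded smooth domain, with the fluid started from rest. Hence the long-time optimal value never exceeds the stationary one. The two values coincide for an open set of targets containing all steady flows. For certain other targets the long-time value is smaller by an arbitrarily large factor.
\end{abstract}

\noindent\textbf{Key words.} Navier--Stokes equations, shape design, long-time behaviour, controllability by the shape

\noindent\textbf{AMS subject classifications.} 49Q10, 35Q30, 76D55, 93B05

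\section{Introduction}

Devices that are meant to run for a long time are usually designed with the stationary equations. One expects a time-averaged cost to forget the start-up, so that the dynamic and stationary problems have nearly the same optimal value over a long horizon. For heat conduction this is a theorem, due to G.~Allaire, A.~M\"unch and F.~Periago \cite{AMP} for two-phase materials and to E.~Tr\'elat, C.~Zhang and E.~Zuazua \cite{TZZ} for planar domains. The related turnpike property was studied for shapes in \cite{LTZ} and for distributed control of fluids in \cite{Za}.

J.~S.~H.~Simon \cite{Si} treated shape design for the Navier--Stokes equations and bounded the gap between the two optimal values by $c(T^{-1}+T^{-1/2})$. M.~Hinze, C.~Kahle and J.~S.~H.~Simon \cite{HKS} recently obtained the same bound for a phase-field model. Both works assume that the $L^2$ norm of the force on a hold-all domain is small compared with the square of the viscosity. Every shape then has a globally attracting steady state, and the two costs can be compared shape by shape. At large Reynolds number two things can go wrong. The steady state selected by the stationary problem may be unstable, so that the fluid never reaches it. An unsteady flow may also do better than every steady one.

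In this paper we shall settle both points for the tracking functional of \cite{Si}, when the force is a periodic shear and the hold-all domain may be large. Instability costs nothing: any steady flow can be held for all time, to any accuracy, by a suitably chosen static shape. On the other hand, unsteady flows can beat all steady ones by any factor. They do not do so if the target is close to a steady flow, whatever the Reynolds number of that flow.

These results depend on knowing which flows a shape can produce in a subdomain. This is the question of controllability by the shape, studied by D.~Chenais and E.~Zuazua \cite{CZ} for the Poisson equation, by J.~Touboul \cite{To} for the heat and wave equations, and by C.~Leith\"auser, R.~Pinnau and R.~Fe\ss ler \cite{LPF} for flow problems. Their theorems concern linearized or discretized problems. Global controllability theorems for the Navier--Stokes equations, from \cite{CF} to the recent no-slip result \cite{GC}, use time-dependent controls. Here neither the walls nor the force depend on time.

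Our shapes work as hydraulic circuits. Very long channels, driven by the force, deliver prescribed fluxes through porous plugs into a chamber with a corrugated wall. Several ingredients are borrowed. The plugs use the critical perforations of D.~Cioranescu and F.~Murat \cite{CM} and G.~Allaire \cite{Al}. The corrugation is a steady relative of Taylor's swimming sheet \cite{Ta}. Sweeping the chamber with a fast uniform flow comes from the return method of J.-M.~Coron \cite{Co}. Placing the state on a stable manifold is the idea behind the stabilization method of A.~V.~Fursikov \cite{Fu}; we do it by moving the channels.

Section~\ref{s2} introduces the design problems. Section~\ref{s3} treats the state equations in a chamber, and Section~\ref{s4} constructs the shapes. In Section~\ref{s5} we determine the flows that they produce. The optimal values are compared in Sections~\ref{s6} and~\ref{s7}, and the last section lists what remains open.

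\section{Shape Design Problems}\label{s2}

A \emph{chamber} is a bounded, simply connected domain in $\R^2$ of class $C^\infty$. We fix a chamber $\omega$ and take as admissible domains
\[
\Ow=\{\Omega\subset\R^2:\ \Omega\supset\overline\omega,\ \Omega\text{ is open, bounded, connected and of class }C^\infty\}.
\]
We also fix a viscosity $\nu>0$, a solenoidal field $u_0\in C_c^\infty(\omega;\R^2)$, for instance $u_0=0$, and a force $f$ with the following property.
\begin{itemize}
\item[(F)] $f\in C^\infty(\R^2;\R^2)$ is real analytic near $\overline\omega$, and $f(x)=(F(x_2),0)$ on some half-plane $\{x_1>a\}$, where $F$ is periodic and not constant.
\end{itemize}
The model case is any nonzero multiple of the Kolmogorov force $(\sin x_2,0)$. For $\Omega\in\Ow$, let $u_\Omega$ be the solution of
\begin{equation}\label{NS}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla q=f,\quad \nabla\cdot u=0\ \text{ in }\Omega\times(0,\infty),\qquad u|_{\partial\Omega}=0,\quad u(0)=u_0 .
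\end{equation}
The stationary system, which may have many solutions, is
\begin{equation}\label{SNS}
-\nu\Delta v+(v\cdot\nabla)v+\nabla q=f,\quad\nabla\cdot v=0\ \text{ in }\Omega,\qquad v|_{\partial\Omega}=0 .
\end{equation}
By a \emph{steady flow} we mean a smooth solution of the two differential equations in \eqref{SNS} on some neighbourhood of $\overline\omega$. No boundary condition, size bound or stability is required.

Write $\|\cdot\|_\omega$ for the norm of $H^1(\omega;\R^2)$. Given a target $u_D\in H^1(\omega;\R^2)$, put $j(u)=\nu\|u-u_D\|_\omega^2$ and
\begin{equation}\label{costs}
J_T(\Omega)=\frac1T\int_0^Tj(u_\Omega(t))\,dt,\qquad J_s(\Omega)=\inf\{j(v):v\text{ solves \eqref{SNS}}\}.
\end{equation}
Let $J_T^*$ and $J_s^*$ be the infima of these functionals over $\Ow$. Let $J^*_{T,R}$ and $J^*_{s,R}$ be the infima over the admissible domains contained in the disc $\{|x|<R\}$.

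Our first goal is to show that, for every target,
\begin{equation}\label{g1}
\limsup_{T\to\infty}J_T^*\le\inf_{\Omega\in\Ow}\ \limsup_{T\to\infty}J_T(\Omega)\le J_s^* .
\end{equation}
The second is to show that, for all targets in an open set containing every steady flow,
\begin{equation}\label{g2}
\lim_{T\to\infty}J_T^*=J_s^*\qquad\text{and}\qquad\lim_{R\to\infty}\limsup_{T\to\infty}|J^*_{T,R}-J^*_{s,R}|=0 .
\end{equation}
The third is to show that, for $u_D=\alpha u_*$ with $u_*$ a circular vortex supported in $\omega$,
\begin{equation}\label{g3}
\lim_{\alpha\to\infty}\ \limsup_{T\to\infty}\ J_T^*/J_s^*=0 .
\end{equation}

\begin{remark}
No relation between $\nu$, $f$, $u_0$ and $u_D$ is assumed in \eqref{g1}. The smallness conditions of \cite{Si,HKS} fail on large discs for every force satisfying (F). We work with infima and do not claim that they are attained.
\end{remark}

\section{State solutions in a chamber}\label{s3}

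We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $x^\perp=(-x_2,x_1)$ and $\gp=(-\partial_2,\partial_1)$. For an open set $\Omega$, the solenoidal fields in $C_c^\infty(\Omega)$, $H_0^1(\Omega)$ and $H^1(\Omega)$ form the spaces $\cV(\Omega)$, $V(\Omega)$ and $\cH(\Omega)$. The space $V(\Omega)$ has the norm $\|\nabla\cdot\|$ and the dual $V^*(\Omega)$. Its closure in $L^2$ is $H(\Omega)$, with orthogonal projection $\PP_\Omega$. Elements of $H(\Omega)$ are extended by zero.

In a chamber $C$ we have $\cH(C)=\gp H^2(C)$. Hence smooth fields are dense in $\cH(C)$, and there is a solenoidal, compactly supported extension to $\R^2$ which is bounded in both $L^2$ and $H^1$. If $\omega_\sigma$ is the $\sigma$-neighbourhood of $\omega$, then $\bigcap_\sigma V(\omega_\sigma)=V(\omega)$, and weak compactness gives
\begin{equation}\label{dual}
\|g\|_{V^*(\omega_\sigma)}\downarrow\|g\|_{V^*(\omega)}\quad\text{as }\sigma\downarrow0,\qquad g\in H^{-1}_{\rm loc}(\R^2).
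\end{equation}
Set
\[
\langle\cN(u),\vp\rangle=\nu(\nabla u,\nabla\vp)-((u\cdot\nabla)\vp,u)-(f,\vp),\qquad \cR(u)=\partial_tu+\cN(u).
\]

Fix a time step $\tau>0$ and a smooth bounded domain $C$. A \emph{signal} is a field $G\in H^1(0,\tau;\cH(C))$. The flow with the boundary values of $G$ is $G+w$, where $w\in C([0,\tau];H(C))\cap L^2(0,\tau;V(C))$ solves
\begin{equation}\label{ch}
\cR(G+w)=0\ \text{ in }V^*(C),\qquad w(0)=a\in H(C).
\end{equation}
The usual two-dimensional theory \cite[Ch.~III]{Te} gives a unique solution, and
\begin{equation}\label{en}
\frac12\frac d{dt}\|w\|^2+\nu\|\nabla w\|^2=((w\cdot\nabla)w,G)-\langle\cR(G),w\rangle .
\end{equation}
The inequalities of Ladyzhenskaya and Gronwall yield
\begin{equation}\label{gr}
\sup_t\|w(t)\|+\|w\|_{L^2(H^1)}\le K\big(\|a\|+\|\cR(G)\|_{L^2(V^*(C))}\big),
\end{equation}
where $K$ depends only on $\nu$ and on upper bounds for the diameter of $C$ and for $\|G\|_{L^4(L^4)}$. We put $S_G(a)=w(\tau)$.

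We say that open sets $\Omega_n$ \emph{isolate} $C$ if two conditions hold. Each compact subset of $C$ lies in $\Omega_n$ for large $n$. Whenever fields $v_n\in V(\Omega_n)$ converge weakly in $H^1(\R^2)$ along a subsequence, the restriction of the limit to $C$ belongs to $V(C)$.

\begin{lemma}\label{L1}
Let $\Omega_n$ isolate $C$, let $G$ be a signal, and let $G_n\to G$ in $C([0,\tau];L^4(C))$. Let $w_n$ be bounded in $C([0,\tau];L^2(\R^2))\cap L^2(0,\tau;V(\Omega_n))$, with $\PP_Cw_n(0)\rightharpoonup a$. Suppose that for each $\vp\in\cV(C)$ we have $\langle\cR(G_n+w_n),\vp\rangle=0$ for large $n$. Then $w_n$ converges in $L^2(0,\tau;L^4(C))$ to the solution of \eqref{ch}, and $\PP_Cw_n(\tau)\rightharpoonup S_G(a)$.
\end{lemma}

\begin{proof}
Moving all derivatives onto $\vp$, we see that the functions $(G_n+w_n,\vp)$ are uniformly Lipschitz in $t$. Along a subsequence, therefore, $w_n\rightharpoonup w$ in $L^2(H^1(C))$, and $(w_n-w,\vp)\to0$ uniformly in $t$ for each $\vp\in\cV(C)$. Isolation, applied to time averages, gives $w\in L^2(V(C))$.

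For every $\eps>0$ there are $\vp_1,\dots,\vp_m\in\cV(C)$ such that, for large $n$,
\[
\|v'-v\|_{L^4(C)}\le\sum_i|(v'-v,\vp_i)|+\eps(\|v'\|_{H^1}+\|v\|_{H^1}),\qquad v'\in V(\Omega_n),\ v\in V(C).
\]
Otherwise isolation and Rellich's theorem would produce a nonzero element of $V(C)$ orthogonal to $\cV(C)$. Hence $w_n\to w$ in $L^2(L^4(C))$, and $w$ solves \eqref{ch}. Uniqueness gives convergence of the whole sequence.
\end{proof}

Let $\overline\omega\subset C'\subset C$ be chambers with signals $G'$ and $G$. We measure their distance by
\[
[G',G]=\sup_t\big(\|G'-G\|_{L^4(C')}+\|G'-G\|_\omega\big)+\|(\partial_t-\nu\Delta)(G'-G)\|_{L^2(V^*(C'))}.
\]
If $[G',G]\le1$, then $\|\cR(G')-\cR(G)\|_{L^2(V^*(C'))}\le c[G',G]$, where $c$ depends only on $\tau$ and $\sup_t\|G\|_{L^4}$.

\begin{lemma}\label{L2}
Let the chambers $C_n\subset C$ isolate $C$, and let $G_n$ be signals on $C_n$ with $[G_n,G]\to0$. If $a_n\in H(C_n)$ and $a_n\rightharpoonup a$, then $S_{G_n}(a_n)\to S_G(a)$ strongly in $L^2$.
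\end{lemma}

\begin{proof}
The solutions $w_n$ are bounded by \eqref{gr}. Lemma~\ref{L1} applies after extending $G_n$ by $G$. Along a subsequence, $w_n(t_0)\to w(t_0)$ in $L^2$ for some $t_0<\tau$. Integrate \eqref{en} over $(t_0,\tau)$. The right-hand sides converge and the dissipation is weakly lower semicontinuous. So $\limsup\|w_n(\tau)\|\le\|w(\tau)\|$, and the weak convergence is strong.
\end{proof}

\begin{lemma}\label{L3}
Let $\overline\omega\subset C\subset\Omega$. If $\|u_\Omega(t)\|_{L^2(C)}+\|u_\Omega\|_{L^2(t,t+1;H^1(C))}\le M$ for all $t\ge0$, then $\|u_\Omega\|_{L^2(t,t+1;H^2(\omega))}$ has a bound independent of $t$ and $\Omega$.
\end{lemma}

\begin{proof}
The solution $u=u_\Omega$ is strong, and smooth for $t>0$. Let $\zeta=\curl u$, and let $\chi\in C_c^\infty(C)$ equal $1$ near $\overline\omega$. Test the vorticity equation with $\chi^2\zeta$. The convective term is at most $c\|u\|_{L^4(C)}\|\chi\zeta\|_{L^4}\|\zeta\|_{L^2(C)}$, so
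\[
\frac d{dt}\|\chi\zeta\|^2+\nu\|\nabla(\chi\zeta)\|^2\le c\|u\|^4_{L^4(C)}\|\chi\zeta\|^2+c\big(1+\|\zeta\|_{L^2(C)}^2\big).
\]
Now use the uniform Gronwall lemma and interior estimates for $\Delta u=\gp\zeta$.
\end{proof}

\section{Construction of the shapes}\label{s4}

We shall build domains in which a chamber sees prescribed boundary values for all time. A duct can only deliver a normal velocity with a fixed profile. The first lemma shows that this suffices once the wall is corrugated.

\begin{lemma}\label{corr}
Let $C\supset\overline\omega$ be a chamber, let $G^1,\dots,G^m$ be smooth solenoidal fields on $\overline C$, and let $\eps>0$ be small. There exist
\begin{itemize}
\item a chamber $C'\subset C$ containing all points of $C$ at distance more than $\eps$ from $\partial C$;
\item open arcs $\Gamma_1,\dots,\Gamma_N\subset\partial C'$ with disjoint closures, and functions $\beta_j\in C^\infty(\partial C')$ of integral $1$, positive on $\Gamma_j$ and zero elsewhere;
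\item smooth solenoidal fields $\widetilde G^i$ on $\overline{C'}$ with boundary values $\sum_jc_j^i\beta_j\mathbf n$, where $\mathbf n$ is the outer normal and $c_j^i\in\R$,
\end{itemize}
such that $\|\widetilde G^i-G^i\|_{L^4(C')}+\|\widetilde G^i-G^i\|_\omega+\|\Delta(\widetilde G^i-G^i)\|_{V^*(C')}\le\eps$.
\end{lemma}

\begin{proof}
Near $\partial C$ use the arclength $s$ and the inward distance $y$. Let $\delta$ be small, with $|\partial C|/(2\pi\delta)$ an integer, and put
\[
\eta=\delta^{1/8},\qquad X=s/\delta,\qquad Y=y/\delta-2\eta .
\]
Let $C'$ be bounded by the curve $Y=\eta\sin X$. Write $G^i=\gp\psi$ and $b(s)=\partial_y\psi(s,0)$, and define
\[
\psi_c=\frac\delta\eta\,b(s)\chi(y)(1+Y)e^{-Y}\sin X .
\]
Here $\chi$ is a fixed cut-off, equal to $1$ near $y=0$ and supported in a collar that misses $\overline\omega$.

The normal derivative on $\partial C'$ is a bounded multiple of $D=\partial_y-\eta\cos X\,(1+O(\delta))\partial_s$. On $\partial C'$,
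\[
D\psi=b+O(\eta),\qquad D\psi_c=-b\sin^2X-b\cos^2X+O(\eta).
\]
So the tangential trace of $G^i+\gp\psi_c$ is $O(\eta)$. Also $\|\gp\psi_c\|_{L^4(C')}\le c\delta^{1/4}/\eta=c\eta$.

The function $(1+Y)e^{-Y}\sin X$ is biharmonic in $(X,Y)$, and the metric differs from the flat one by $O(y)$. Hence $|\Delta^2\psi_c|\le c\eta^{-1}\delta^{-2}e^{-Y/2}$. Hardy's inequality, applied twice along the normals to $\partial C$, gives
\[
|(\Delta^2\psi_c,\theta)|\le c\eta^{-1}\delta^{-2}\delta^{5/2}\|\nabla^2\theta\|,\qquad\theta\in H_0^2(C').
\]
That is, $\|\Delta\gp\psi_c\|_{V^*(C')}\le c\delta^{3/8}$.

Divide $\partial C'$ into $N$ short arcs, and let $c^i_j$ be the flux of $G^i+\gp\psi_c$ through the $j$th arc. Choose $\beta_j$ supported inside that arc and close in $L^2$ to its normalized indicator function. We can arrange that $\sum_jc_j^i\beta_j\mathbf n$ differs from the trace of $G^i+\gp\psi_c$ by $O(\eta)$ in $L^2(\partial C')$. The difference has zero flux. Let $v$ solve the homogeneous Stokes system in $C'$ with this difference as boundary value, and set $\widetilde G^i=G^i+\gp\psi_c+v$. Then $\Delta v=0$ in $V^*(C')$.

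The stream function of $v$ is biharmonic. By the theorem of Dahlberg, Kenig and Verchota \cite{DKV}, the nontangential maximal function satisfies $\|v^*\|_{L^2(\partial C')}\le c\|v\|_{L^2(\partial C')}$. The constant depends only on the Lipschitz character of $C'$, so it is independent of $\delta$. The set $\{|v|>\lambda\}$ is covered by tents over the arcs of $\{v^*>\lambda\}$, and thus has area at most $c|\{v^*>\lambda\}|^2$. It follows that $\|v\|_{L^4(C')}\le c\|v^*\|_{L^2}\le c\eta$. Interior estimates give $\|v\|_\omega\le c\eta$.
\end{proof}

The fluxes will come from horizontal channels. Let $I\subset\R$ be a finite union of intervals with disjoint closures. The parallel flow $(W(t,x_2),0)$ in $\R\times I$ that starts from rest and has zero total flux is given by
\begin{equation}\label{par}
\partial_tW-\nu W''=F-\varpi(t)\ \text{ in }I,\qquad W|_{\partial I}=0,\qquad\int_IW=0,\qquad W(0)=0 .
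\end{equation}
Here $\varpi$ is the multiplier of the flux constraint. The problem is governed by the self-adjoint operator associated with the form $\nu\int|W'|^2$ on the mean-zero functions in $H_0^1(I)$. Hence $W$ is bounded in $H^1$, $\partial_tW$ is bounded in $L^2$, and $W(t)$ converges exponentially in $H^1$ to a limit $W(\infty)$. The bounds depend only on $\nu$, $\|F\|_\infty$ and the lengths of the intervals.

Let $\cX$ be the space of functions $c$ on $[0,\infty)$ with $c(0)=0$ and finite norm $\|e^t\dot c\|_{L^2(0,\infty)}$. From now on $\cP$ is a closed ball in a finite-dimensional space, possibly a point.

\begin{lemma}\label{chan}
Let $\bar c_1,\dots,\bar c_N:\cP\to\cX$ be affine maps with $\sum_j\bar c_j=0$, and let $\eps>0$. There are finitely many intervals $I_k$, at mutual distance at least $1$ and divided into $N$ consecutive groups, and affine maps $d_k:\cP\to[-\frac14,\frac14]$, with the following properties. For $I=\bigcup_k(I_k+d_k(p))$, the integral $c_j(p,t)$ of $W(t)$ over the $j$th group defines a continuous map $\cP\to\cX$, and
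\[
\|c_j(p)-\bar c_j(p)\|_\cX\le\eps,\qquad \max_k|I_k|\cdot\|W(\infty)\|_{L^\infty}\le\nu/16 .
\]
\end{lemma}

\begin{proof}
Choose $y_0$ with $F'(y_0)\ne0$. Let $\Phi_{h,d}(t)$ be the integral of the solution of $\partial_tW-\nu W''=F$ on $(y_0+d,y_0+d+h)$ with zero initial and boundary values. With $\lambda_h=\nu\pi^2/h^2$, a sine expansion gives
\[
\dot\Phi_{h,d}(t)=\sum_{m\text{ odd}}e^{-m^2\lambda_ht}\,\frac4{m\pi}\int_0^hF(y_0+d+y)\sin\frac{m\pi y}h\,dy .
\]
If $\lambda_h\ge2$, the map $d\mapsto\Phi_{h,d}\in\cX$ is $C^1$. Its derivative $\Psi_h$ at $d=0$ satisfies
\[
\dot\Psi_h=\sum_{m\text{ odd}}b_me^{-m^2\lambda_ht},\qquad b_m=\frac{8h}{m^2\pi^2}\big(F'(y_0)+O(h)\big),
\]
uniformly in $m$, by an integration by parts. Fix $h_0$ so small that $\lambda_{h_0}\ge2$, that $h_0^3\|F\|_\infty\le\nu^2/4$, and that $b_1\neq0$ and $|b_m|\le2|b_1|/m^2$ for $h\le h_0$.

We claim that the functions $\Psi_h$, $h\le h_0$, span a dense subspace of $\cX$. Suppose that $e^{-t}g\in L^2$ and $\int g\dot\Psi_h=0$ for all these $h$. The Laplace transform $\hat g$ is bounded on $[\lambda_{h_0},\infty)$, and $\sum_mb_m\hat g(m^2\lambda_h)=0$. Taking suprema over this half-line, we get
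\[
\sup|\hat g|\le2\Big(\frac{\pi^2}8-1\Big)\sup|\hat g|\le\frac12\sup|\hat g| .
\]
Thus $g=0$, which proves the claim.

We can therefore approximate each $\bar c_j(p)$, uniformly on $\cP$, by a sum $\sum_l\alpha_{jl}(p)\Psi_{h_l}$ with affine coefficients and a common finite list of widths $h_l$. For each $l$, put in the $j$th group $M$ translates of $(y_0,y_0+h_l)$ by multiples of the period of $F$, and give them the shift $\alpha_{jl}(p)/M$. Without the multiplier $\varpi$, this group would carry the flux
\[
\tilde c_j=M\sum_l\Phi_{h_l,\alpha_{jl}/M}=M\sum_l\Phi_{h_l,0}+\sum_l\alpha_{jl}\Psi_{h_l}+o(1)\quad\text{in }\cX\text{ as }M\to\infty .
\]
All groups have the same widths, so $\varpi$ changes all their fluxes by the same amount. Hence $c_j=\tilde c_j-N^{-1}\sum_i\tilde c_i$. Since $\sum_i\bar c_i=0$, this is within $\eps$ of $\bar c_j$ if the approximation is good and $M$ is large.

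Finally, test the stationary form of \eqref{par} with the function $\rho\ge0$ in $H_0^1(I)$ that solves $-\rho''=1$. This gives $\int(F-\varpi(\infty))\rho=0$, so $|\varpi(\infty)|\le\|F\|_\infty$. Therefore $|W(\infty)|\le h_0^2\|F\|_\infty/(4\nu)$.
\end{proof}

The plugs are described by a version of the homogenization result in \cite{Al}. We include a proof because the density of the holes varies.

\begin{lemma}\label{holes}
Let $A$ be a bounded open set, $E$ a smooth solenoidal field on $\overline A$, $0\le\mu\in C_c(A)$ and $\eps>0$. There are finitely many disjoint closed discs in $A$ and a field $\widetilde E\in E+V(A)$ vanishing on them, such that $\|\widetilde E-E\|_{L^4}\le\eps$ and
\[
|(\nabla(\widetilde E-E),\nabla\vp)-(\mu E,\vp)|\le\eps\|\vp\|_{H^1(A)},\qquad\int_A\mu|\vp|^2\le c\|\vp\|^2_{H^1(A)}
\]
for all $\vp\in\cH(A)$ vanishing on the discs. The constant $c$ is absolute.
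\end{lemma}

\begin{proof}
Take a grid of small mesh $\sigma$, and consider the squares $Q$ at whose centre $\mu$ has a value $\mu_Q>0$. Measure $x$ from this centre, and put
\[
\rho=|x|,\qquad e=E(0),\qquad L=4\pi/(\mu_Q\sigma^2),\qquad a=\sigma\exp(-L).
\]
The disc in $Q$ is $\{\rho\le a\}$. Let $\chi$ be smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Set $v_Q=-e$ on the disc, and outside it
\[
v_Q=\frac1L\gp\Big[\chi(\rho/\sigma)\,(e\cdot x^\perp)\Big(\log\frac\rho\sigma-\frac12+\frac{a^2}{2\rho^2}\Big)\Big].
\]
This field is continuous across $\rho=a$. For $a<\rho<\sigma/4$ it is the sum of the Stokeslet of force $-4\pi e/L$, a constant and a potential dipole. Let $q_Q$ be the Stokeslet pressure multiplied by $\chi(\rho/\sigma)$. Outside the disc, $g_Q=-\Delta v_Q+\nabla q_Q$ is supported in $\{\sigma/4\le\rho\le\sigma/2\}$ and bounded independently of $\sigma$. The balance of forces gives $\int g_Q=4\pi e/L=\sigma^2\mu_Qe$.

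For $\vp$ as in the statement, $(\nabla v_Q,\nabla\vp)=(g_Q,\vp)$. The function $\sum g_Q-\mu E$ is bounded, and its averages over the squares tend to zero uniformly. By Poincar\'e's inequality on the squares, it tends to zero in $H^1(A)^*$. Moreover $\|v_Q\|_{L^4}^4\le c\sigma^2L^{-4}$, so $\sum v_Q\to0$ in $L^4$.

On the disc, $E+v_Q=E-e$. Write $E-e=\gp\theta_Q$ in $Q$ with $\theta_Q=O(\rho^2)$. The field $\gp(\chi(\rho/4a)\theta_Q)$ has $H^1$ norm $O(a)$. Subtracting these fields from $E+\sum v_Q$ gives $\widetilde E$.

The last estimate follows from $\mu\le\mu_Q+1$ on each square and from the inequality $\int_Q|\vp|^2\le c\sigma^2\log(\sigma/a)\int_Q|\nabla\vp|^2$, which is obtained by integrating along rays.
\end{proof}

We now assemble the circuit. The approximate solution below has a residual that is bounded but not small. This will be enough, because the plugs keep the error out of the chamber.

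\begin{proposition}\label{assem}
Let $C',\Gamma_j,\beta_j$ be as in Lemma~\ref{corr}, and let $I,W,c_j$ be as in Lemma~\ref{chan}. Let $G'_p(t)\in\cH(C')$, $0\le t\le\infty$, have boundary values $\sum_jc_j(p,t)\beta_j\mathbf n$. Assume that $G'_p(0)=u_0$ and that $\|G'_p\|_{H^1}+\|\partial_tG'_p\|$ is bounded. Then there are constants $M,T_1$ and, for large $n$ and all $p\in\cP$, domains $\Omega=\Omega_{n,p}\in\Ow$ and fields $Z(t),Y(t)\in V(\Omega)$ with the following properties.
\begin{itemize}
\item[i)] The domains contain $C'$, lie in a fixed horizontal strip and depend smoothly on $p$. For any sequence $p_n$, the domains $\Omega_{n,p_n}$ isolate $C'$.
\item[ii)] $Z=G'_p$ in $C'$ and $Z(0)=u_0$. For $0\le t\le\infty$, with $\cR=\cN$ at $t=\infty$,
\[
\|\cR(Z)\|_{V^*(\Omega)}+\|\cR(Z-Y)\|_{V^*(\Omega)}+\|Y\|_{H^1}\le M .
\]
\item[iii)] $|((w\cdot\nabla)w,Z-Y)|\le\frac\nu2\|\nabla w\|^2$ for $w\in V(\Omega)$ and $T_1\le t\le\infty$.
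\item[iv)] $\|(u_\Omega-Z)(t)\|+\|u_\Omega-Z\|_{L^2(t,t+1;V(\Omega))}\le M$ for all $t\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
All constants are independent of $n$, $p$ and $t$. Move the origin so that $\overline{C'}\subset\{x_1<-2\}$ and $f=(F(x_2),0)$ for $x_1\ge0$.

\textbf{1. The domain.} In a thin outer collar $\{0<r<2r_0\}$ of $C'$, use the arclength $s$ and the distance $r$ to $C'$. Write the area element as $\varrho\,ds\,dr$. Define the plugs and their solenoidal profiles by
\[
A_j=\{s\in\Gamma_j,\ 0<r<r_0\},\qquad E_j=\beta_j(s)\varrho^{-1}\nabla r .
\]
Choose bounded, simply connected ducts $D_j\subset\{x_1<0\}\setminus\overline{C'}$ with disjoint closures and smooth side walls. We require that $D_j$ meet the collar exactly in $\{s\in\Gamma_j\}$, and meet $\{x_1>-1\}$ exactly in the rectangles $(-1,0)\times I_k$ of the $j$th group. This is possible in the plane because the groups are consecutive, provided that the arcs are numbered in the matching cyclic order.

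Let $\ell=n^2+2$. Continue the rectangles by the channels
\[
\{0\le x_1\le\ell,\ x_2-\vartheta(x_1)d_k(p)\in I_k\}.
\]
Here $\vartheta$ is smooth with values in $[0,1]$, vanishes near $0$ and $\ell$, equals $1$ on $[1,\ell-1]$, and has a fixed profile near each end. Join the right ends of all channels by a translate of a fixed comb-shaped collector in $\{x_1>\ell\}$.

Let $\Omega^0$ be the union of $C'$, the arcs $\Gamma_j$, the ducts, the channels and the collector. It is smooth except for $2N$ reentrant corners at the ends of the arcs. Round these corners by adding sets of diameter at most $1/n$. Choose $\mu_j\in C_c(A_j)$ with $0\le\mu_j\le n\varrho/\beta_j$, and with equality on the right outside a set of measure $n^{-2}$. Remove from $A_j$ the discs given by Lemma~\ref{holes} for $E_j$, $\mu_j$ and $\eps=1/n$. The result is $\Omega$. Poincar\'e's inequality holds uniformly, since $\Omega$ lies in a fixed strip.

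\textbf{2. Isolation.} Let $O=\Omega^0\setminus\bigcup\overline{A_j}$ and $\vp\in V(\Omega)$. Lemma~\ref{holes}, with H\"older's inequality on the exceptional set, gives $\|\vp\|_{L^2(A_j)}\le cn^{-1/2}\|\nabla\vp\|$. On $\partial O$, the field $\vp$ vanishes except on the $\partial A_j$ and on arcs of length $O(1/n)$ at the corners. Interpolation and trace inequalities yield
\begin{equation}\label{plug}
\sum_j\|\vp\|_{L^4(A_j)}+\|\vp\|_{L^2(\partial O)}\le cn^{-1/4}\|\nabla\vp\| .
\end{equation}
Since $\partial C'\subset\partial O$, this proves i).

\textbf{3. The field $Z$.} Let $\Sigma=(1,\ell-1)\times I$. Define $Z^0(t)\in V(\Omega^0)$ as $G'_p$ in $C'$, as $c_jE_j$ in $A_j$, and as $(W,0)$ in $\Sigma$. On the end segments of each channel, interpolate the stream function to that of a fixed profile times the flux of the channel. In the ducts and the collector, use fixed solenoidal fields with the channel fluxes as coefficients. This is possible because the fluxes balance, by the definition of $c_j$ and because $\int_IW=0$. Outside $\Sigma$, the field $Z^0$ is bounded in $H^1$ and $\partial_tZ^0$ is bounded in $L^2$. Put
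\[
Z=Z^0+\sum_jc_j(\widetilde E_j-E_j)\in V(\Omega).
\]

We estimate $\langle\cR(Z),\vp\rangle$ for $\vp\in V(\Omega)$. The flux of $\vp$ through a vertical line is zero. By \eqref{par}, the linear terms and the force therefore cancel on $\Sigma$. The convective term there is $-\int_\Sigma W^2\partial_1\vp_1$, which reduces to traces at the two ends. These traces and all terms outside $\Sigma$ are at most $c\|\nabla\vp\|$, except possibly $\nu c_j(\nabla(\widetilde E_j-E_j),\nabla\vp)$.

Since $\|\mu_jE_j-n\nabla r\|_{L^2(A_j)}\le1$, Lemma~\ref{holes} and the coarea formula give
\[
(\nabla(\widetilde E_j-E_j),\nabla\vp)=n\int_{A_j}\nabla r\cdot\vp+O(\|\nabla\vp\|)=nr_0\phi_j+O(\|\nabla\vp\|),
\]
where $\phi_j$ is the flux of $\vp$ through the $j$th duct. The rounded corners have area $O(n^{-2})$ and are included in the error. The same flux passes through the part $\Sigma_j$ of $\Sigma$ formed by the $j$th group. So
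\[
|\phi_j|=n^{-2}\Big|\int_{\Sigma_j}\vp_1\Big|\le cn^{-1}\|\vp\| .
\]
This bounds $\cR(Z)$.

\textbf{4. The field $Y$.} Let $\psi$ be the stream function of $Z^0$ in $\R^2$ that vanishes outside the strip. It is uniformly bounded. Let $d$ be the distance to $\partial O$. For $\eps_2>0$, Hopf's cut-off \cite[Lemma~III.6.2]{Ga} is a smooth function $\chi:O\to[0,1]$ with $\chi=0$ for $d\ge\eps_2$, $\chi=1$ for $d\le\sigma$, and $|\nabla\chi|\le\eps_2/d$. Both $\sigma>0$ and a bound for $\nabla^2\chi$ depend only on $\eps_2$.

Let $\theta(x_1)\in[0,1]$ be smooth, equal to $1$ outside $(1,\ell-1)$, and zero on $[1+2/\eps_1,\ell-1-2/\eps_1]$, with $|\theta'|\le\eps_1$ and transition profiles independent of $n$. Set $Y=\gp(\theta(1-\chi)\psi)$ in $O$ and $Y=0$ elsewhere. For fixed $\eps_1$ and $\eps_2$, the field $Y$ is bounded in $H^1$ and $\partial_tY$ is bounded in $L^2$. Since $Z$ is bounded in $L^4+L^\infty$, this gives ii). In $O$,
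\[
Z-Y=(1-\theta)Z-(1-\chi)\psi\gp\theta+\theta\chi Z+\theta\psi\gp\chi .
\]

Let $\|\nabla w\|=1$, and consider the contributions of these four terms to iii). The first is supported in $\Sigma$ and contributes at most $\max_k|I_k|\,\|W(t)\|_{L^\infty}$. This is at most $\nu/8$ for $t\ge T_1$, if $T_1$ is large. The second contributes at most $c\eps_1$; fix $\eps_1$ so that this is at most $\nu/8$. The third contributes at most $c\|\theta\chi Z\|_{L^4(O)}$. This tends to zero with $\eps_2$, because $\theta Z$ is bounded in $L^8(O)$ and the support of $\theta\chi$ has small area.

For the fourth term, the one-dimensional inequality
\[
\int_0^1\frac{w^2}{(y+\sigma)^2}\,dy\le\frac2\sigma w(0)^2+4\int_0^1|w'|^2\,dy
\]
in boundary charts, together with \eqref{plug}, gives
\[
\|w/(d+\sigma)\|_{L^2(O)}\le c(1+\sigma^{-1/2}n^{-1/4}).
\]
So this term contributes at most $c\eps_2(1+\sigma^{-1/2}n^{-1/4})$. Finally, the plugs contribute at most $cn^{-1/4}$, by \eqref{plug}. Choosing $\eps_2$ small and then $n$ large proves iii).

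\textbf{5. The uniform bound.} Apply \eqref{en} in $\Omega$. On $[0,T_1]$ take $G=Z$, and use ii) and Gronwall's inequality. For $t\ge T_1$ take $G=Z-Y$. Then ii) and iii) give $\frac d{dt}\|w\|^2+\frac\nu2\|\nabla w\|^2\le c$, and iv) follows from Poincar\'e's inequality.
\end{proof}

The next proposition says that the true flow follows the chamber dynamics with a small error at every time step.

\begin{proposition}\label{emul}
Let $C\supset\overline\omega$ be a chamber. Let $G_p\in H^1_{\rm loc}([0,\infty);\cH(C))$ be affine in $p\in\cP$ and independent of $t$ for $t\ge T_0$, with $G_p(0)=u_0$. Put $G_{k,p}=G_p(k\tau+\cdot)$ and $S_{k,p}=S_{G_{k,p}}$. For every $\delta>0$ there are domains $\Omega_p\in\Ow$ and continuous maps $y_k:\cP\to H(C)$, with $y_0=0$, such that whenever $\|y_k(p)\|\le1$,
\begin{gather}
\|y_{k+1}(p)-S_{k,p}(y_k(p))\|\le\delta,\label{e1}\\
\|u_{\Omega_p}-G_p\|_{L^2(k\tau,(k+1)\tau;H^1(\omega))}\le\delta+K_k\big(\|y_k(p)\|+\|\cR(G_{k,p})\|_{L^2(V^*(C))}\big).\label{e2}
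\end{gather}
Here $K_k$ is the constant in \eqref{gr} for the bound $1+\max_p\|G_{k,p}\|_{L^4(L^4)}$.
\end{proposition}

\begin{proof}
Approximate $G_p-u_0$ in $H^1(0,T_0;\cH(C))$ by $\sum_ia_i(p,t)G^i$. Here the $G^i$ are smooth, and the $a_i$ are affine in $p$, piecewise linear in $t$, zero at $t=0$ and constant for $t\ge T_0$. Apply Lemma~\ref{corr} to the $G^i$, and then Lemma~\ref{chan} to $\bar c_j=\sum_ia_ic_j^i$. Fix a linear map $\mathcal E$ that sends each zero-sum vector $\gamma\in\R^N$ to a smooth solenoidal field on $\overline{C'}$ with boundary values $\sum\gamma_j\beta_j\mathbf n$. Then
\begin{equation}\label{Gp}
G'_p=u_0+\sum_ia_i\widetilde G^i+\mathcal E\big((c_j-\bar c_j)_j\big)
\end{equation}
satisfies the hypotheses of Proposition~\ref{assem}. By making the three approximations accurate in turn, we make $\sup_{k,p}[G'_{k,p},G_{k,p}]$ as small as we like, while $C'$ exhausts $C$.

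The family $\{G_{k,p}\}$ is compact. Let $S'_{k,p}$ be the maps associated with $G'_{k,p}$ on $C'$. By Lemma~\ref{L2}, we may fix $C'$ and $G'$ so that
\[
\|S'_{k,p}(a)-S_{k,p}(a)\|\le\delta/2\qquad\text{for all }k,p\text{ and all }a\in H(C')\text{ with }\|a\|\le1 .
\]
Taking $\sup_{k,p}[G'_{k,p},G_{k,p}]$ smaller if necessary, it suffices to prove \eqref{e1} and \eqref{e2} with $G',S',C',\delta/2$ in place of $G,S,C,\delta$.

Take $\Omega_p=\Omega_{n,p}$ from Proposition~\ref{assem}, and define
\[
x_k=\PP_{C'}(u_{\Omega_p}-Z)(k\tau),\qquad y_0=0,\qquad y_{k+1}=S'_{k,p}(x_k).
\]
For fixed $n$, Lemma~\ref{L1}, applied to the domains $\Omega_{n,p}$ with zero signal, shows that $x_k$ is weakly continuous in $p$. By Lemma~\ref{L2}, $y_k$ is continuous.

Now let $n\to\infty$, with arbitrary $k=k_n$ and $p=p_n$. The family $\{G'_{k,p}\}$ is relatively compact, because the $c_j$ are continuous maps into $\cX$. The $x_k$ are bounded by Proposition~\ref{assem} iv). Apply Lemmas~\ref{L1} and~\ref{L2} on the step that ends at $k\tau$. Along a subsequence, $x_k$ and $y_k$ have the same weak limit $a$; for $k=0$ both vanish. By Lemma~\ref{L2},
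\[
y_{k+1}-S'_{k,p}(y_k)=S'_{k,p}(x_k)-S'_{k,p}(y_k)\to0 .
\]
By Lemmas~\ref{L1} and~\ref{L3}, the fields $(u_{\Omega_p}-G'_p)(k\tau+\cdot)$ converge in $L^2(0,\tau;H^1(\omega))$ to the solution of \eqref{ch} in $C'$ with the limiting signal and the datum $a$. That solution obeys \eqref{gr}, and $\|a\|\le\liminf\|y_k\|$. The sequences $k_n$ and $p_n$ were arbitrary. Hence both estimates hold for all $k$ and $p$ once $n$ is large.
\end{proof}

\section{Flows produced by a shape}\label{s5}

Let $\bar v$ be a steady flow. By (F) and analytic elliptic regularity \cite{Mo}, it is real analytic in a chamber $C^+\supset\overline\omega$. Put $\cL=-\cN'(\bar v)$. For a chamber $C\Subset C^+$, the realization $L$ of $\cL$ in $H(C)$ with the no-slip condition has compact resolvent and generates an analytic semigroup.

\begin{lemma}\label{hyp}
\begin{itemize}
\item[i)] If $z\in V(C^+)$ has compact support and $\cL^*z=\lambda z$ on $\cV(C^+)$ for some $\lambda\in\mathbb C$, then $z=0$.
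\item[ii)] There is a chamber $C$, with $\overline\omega\subset C\Subset C^+$, for which $L$ has no spectrum on the imaginary axis.
\end{itemize}
\end{lemma}

\begin{proof}
i) The stream function of $z$ solves a fourth-order elliptic equation with analytic coefficients. So $z$ is analytic in $C^+$, and it vanishes on an open set.

ii) Let $\Phi$ map the unit disc $\mathbb D$ conformally onto $C^+$, and put $C_s=\Phi(s\mathbb D)$ for $0<s<1$. Call $s$ \emph{bad} if two eigenvalues in $C_s$, possibly equal, have sum zero. The eigenvalue problem is
\[
\lambda\Delta\theta=\nu\Delta^2\theta-\bar v\cdot\nabla\Delta\theta-\gp\theta\cdot\nabla\curl\bar v,\qquad\theta\in H_0^2(C_s).
\]
Pulled back by $x\mapsto\Phi(sx)$, it reads $\lambda M_s\theta=B_s\theta$, where $M_s,B_s:H_0^2(\mathbb D)\to H^{-2}(\mathbb D)$ are analytic in $s$. For $s$ near a given $s_0$ and large $\sigma$, the operators $(\sigma M_s-B_s)^{-1}M_s$ are compact and analytic in $s$. Their nonzero eigenvalues are the numbers $(\sigma-\lambda)^{-1}$.

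Near $s_0$, the energy identity gives $\operatorname{Re}\lambda\le c$ and $|\operatorname{Im}\lambda|\le c(1+|\operatorname{Re}\lambda|)$. So all pairs of eigenvalues with sum zero lie in a fixed disc, whose boundary we may assume to miss the spectrum. By \cite[Ch.~VII, \S1]{Ka}, the eigenvalues $\lambda_i(s)$ in this disc are those of a matrix that is analytic in $s$. The bad set is thus locally the zero set of the analytic function $\prod_{i,k}(\lambda_i+\lambda_k)$.

For small $s$, Poincar\'e's inequality shows that all eigenvalues have negative real part, so $s$ is not bad. Since $(0,1)$ is connected, the bad set is discrete. Choose $s$ close to $1$ and not bad. The spectrum is invariant under conjugation, so it misses the imaginary axis.
\end{proof}

We can now prove that walls alone hold any steady flow for all time.

\begin{theorem}\label{hold}
Assume (F). For every steady flow $\bar v$ and every $\eps>0$ there is $\Omega\in\Ow$ such that
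\[
\sup_{t\ge1}\int_t^{t+1}\|u_\Omega(s)-\bar v\|_\omega^2\,ds\le\eps .
\]
\end{theorem}

\begin{proof}
Take $C$ from Lemma~\ref{hyp} and $\tau=1$. Let $\Pi$ be the spectral projection of $L$ for $\operatorname{Re}\lambda>0$. Its range $E^+$ is finite-dimensional. Let $\rho>0$ be small; the constants $c$ do not depend on it.

\textbf{1. Start-up.} We construct a signal $G^0$ from $u_0$ to $\bar v$ with $\|S_{G^0}(0)\|\le\rho^2$. Let $\tilde v$ and $\tilde f$ be smooth, compactly supported extensions of $\bar v|_C$ and $f|_C$, with $\tilde v$ solenoidal. Take $b\in\R^2$ so long that $\tilde v(\cdot+b)$ and $u_0(\cdot-b)$ vanish on $C$. Let $X(t)$, $0\le t\le\sigma$, be a smooth path from $0$ to $b$ with zero velocity at both ends.

Let $v$ solve the Navier--Stokes equations in $\R^2$ with force $\tilde f(x+X(t))$ and datum $u_0+\tilde v(\cdot+b)$. Then
\[
G^0(x,t)=v(x-X(t),t)+\dot X(t)
\]
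solves the equations in $C$ with force $f$, because $\ddot X$ is a gradient. Also $G^0(0)=u_0$ in $C$. The force acting on $v$ is bounded in every Sobolev space independently of $\sigma$, so $G^0(\sigma)\to\bar v$ in $H^1(C)$ as $\sigma\to0$. On $[\sigma,1]$, interpolate linearly from $G^0(\sigma)$ to $\bar v$. The solution of \eqref{ch} with $a=0$ vanishes until time $\sigma$. Estimate \eqref{gr} on $[\sigma,1]$ gives the claim for small $\sigma$.

\textbf{2. Reaching the unstable directions.} For a solenoidal $g\in C_c^\infty(C^+\times(0,1))$, let $w$ solve
\[
\partial_t(g+w)=\cL(g+w)\ \text{ in }V^*(C),\qquad w(0)=0,
\]
and put $\mathcal Tg=w(1)$. We claim that $\Pi\mathcal T$ maps onto $E^+$.

Let $\mathcal Z$ be the space of all $z_1$ in the range of $\Pi^*$ that are orthogonal to the range of $\mathcal T$. With $z(t)=e^{(1-t)L^*}z_1$, extended by zero,
\[
(\mathcal Tg,z_1)=\int_0^1\langle\cL g,z\rangle-(g,L^*z)\,dt .
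\]
So $z_1\in\mathcal Z$ exactly when $\cL^*z(t)=L^*z(t)$ on $\cV(C^+)$ for all $t\in[0,1]$. Differentiating in $t$ shows that $\mathcal Z$ is invariant under $L^*$. If $\mathcal Z\ne\{0\}$, its complexification contains an eigenvector, contrary to Lemma~\ref{hyp} i). This proves the claim. Fix a linear map $p\mapsto g_p$ on $E^+$ with $\Pi\mathcal Tg_p=p$.

\textbf{3. Choice of the shape.} Let $\cP=\{p\in E^+:\|p\|\le\rho\}$. Let $G_p$ equal $G^0$ on $[0,1]$, $\bar v+g_p(\cdot,t-1)$ on $[1,2]$, and $\bar v$ afterwards. Apply Proposition~\ref{emul} with $\delta=\rho^2$. The quadratic term of the equation is bounded in $L^2(V^*)$ by the square of the $L^4(L^4)$ norm. So for $\|a\|\le1$ the energy estimate gives
\[
\|S_{1,p}(a)-\mathcal Tg_p\|\le c(\|a\|+\|p\|^2),\qquad\|S_{k,p}(a)-e^La\|\le c\|a\|^2\quad(k\ge2).
\]
By \eqref{e1}, $\|y_1\|\le2\rho^2$ and $\|y_2-\mathcal Tg_p\|\le c\rho^2$.

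For $k\ge2$, let $e_k(p)$ be the projection of $y_{k+1}(p)-e^Ly_k(p)$ onto the closed ball of radius $\rho^{3/2}$ in $H(C)$. The map
\[
\Theta(p)=\Pi y_2(p)+\sum_{k\ge2}e^{(1-k)L}\Pi e_k(p)
\]
is continuous, and $\|\Theta(p)-p\|\le c\rho^{3/2}\le\rho$. By Brouwer's theorem, $\Theta$ has a zero $p\in\cP$. For this $p$, define $z_2=y_2$ and $z_{k+1}=e^Lz_k+e_k$. Then
\[
\Pi z_k=-\sum_{i\ge k}e^{(k-1-i)L}\Pi e_i ,
\]
while $e^{kL}$ decays exponentially on the kernel of $\Pi$. Hence $\|z_k\|\le c\rho$ for all $k\ge2$.

Suppose that $y_k=z_k$. Then \eqref{e1} gives $\|y_{k+1}-e^Ly_k\|\le c\rho^2\le\rho^{3/2}$. The projection in the definition of $e_k$ is therefore inactive, and $y_{k+1}=z_{k+1}$. By induction, $\|y_k\|\le c\rho$ for all $k$. For $k\ge1$, the constants $K_k$ are bounded independently of $\rho$, and $\|\cR(G_{k,p})\|_{L^2(V^*)}\le c\rho$. Thus \eqref{e2} yields $\|u_{\Omega_p}-\bar v\|_{L^2(k,k+1;H^1(\omega))}\le c\rho$ for all $k\ge1$.
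\end{proof}

The same construction produces exact stationary solutions.

\begin{theorem}\label{stat}
Assume (F). For every steady flow $\bar v$ and every $\eps>0$ there are $\Omega\in\Ow$ and a solution $v$ of \eqref{SNS} with $\|v-\bar v\|_\omega\le\eps$.
\end{theorem}

\begin{proof}
Take $C$ from Lemma~\ref{hyp}, so that $\cN'(\bar v):V(C)\to V^*(C)$ is invertible. Choose $\kappa>0$ and an $L^2$-orthogonal projection $Q$ of finite rank such that $B=\cN'(\bar v)+\kappa Q$ is coercive on $V(C)$. The projection onto enough Stokes eigenfunctions will do. After a small perturbation we may assume that its range $E$ lies in $\cV(C)$. The map $A=\mathrm{Id}-\kappa QB^{-1}$ is invertible on $E$, since $A\xi=0$ implies $\cN'(\bar v)B^{-1}\xi=0$. Let $\pi_\rho$ be the projection onto the closed ball of small radius $\rho$ in $E$.

Take a signal that passes from $u_0$ to $\bar v$ and then stays constant. Construct $C'$ and $G'$ as in \eqref{Gp}, with the elements of $E$ supported in $C'$. Let $\Omega_n$ be the domains of Proposition~\ref{assem}. Consider the system
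\begin{equation}\label{sys}
\cN(v)+\kappa\big(Q(v-\bar v)-\xi\big)=0\ \text{ in }V^*(\Omega_n),\qquad
\xi=\pi_\rho\Big(\xi-A^{-1}\big(\xi-Q(v-\bar v)\big)\Big)
\end{equation}
for $(v,\xi)\in V(\Omega_n)\times E$. Inverting the Stokes operator turns it into a fixed point problem for a compact map. Since $Q\ge0$ and $\|\xi\|\le\rho$, testing with $v$ bounds the solutions along the usual homotopy. The Leray--Schauder theorem therefore gives a solution.

Test the first equation with $v-Z(\infty)+Y(\infty)$. By Proposition~\ref{assem} ii) and iii), $v-Z(\infty)$ is bounded in $H^1$ independently of $n$. By isolation, along a subsequence $v$ converges weakly in $H^1(C')$ to $G'(\infty)+w'$, with $w'\in V(C')$. The limit solves \eqref{sys} in $V^*(C')$.

Now let $C'$ exhaust $C$ with $[G'(\infty),\bar v]\to0$. The coercivity of $B$ bounds $w'$ in $V(C)$. A further limit $(w,\xi)$ solves
\[
Bw+(w\cdot\nabla)w=\kappa\xi\ \text{ in }V^*(C),\qquad\xi=\pi_\rho\big(\xi-A^{-1}(\xi-Qw)\big).
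\]
The first equation gives $\|\nabla w\|\le c\|\xi\|$, and then $\xi-Qw=A\xi+O(\|\xi\|^2)$. The second gives $\|\xi\|\le c\|\xi\|^2$. For small $\rho$ this forces $\xi=0$ and $w=0$.

By interior regularity, both limits hold strongly in $H^1(\omega)$. Along a diagonal sequence, therefore, $\|v-\bar v\|_\omega\to0$ and the argument of $\pi_\rho$ in \eqref{sys} tends to zero. The projection is eventually inactive. Then $\xi=Q(v-\bar v)$, and $v$ solves \eqref{SNS}.
\end{proof}

For \eqref{g3} we shall also need unsteady flows over a finite horizon. A \emph{local flow} on $(0,T)$ is a field $U\in L^\infty(0,T;L^2(\omega))\cap L^2(0,T;\cH(\omega))$ such that
\[
(U(t),\vp)+\int_0^t\langle\cN(U),\vp\rangle\,ds=(u_0,\vp)\qquad\text{for all }\vp\in V(\omega)\text{ and a.e. }t .
\]
No boundary condition is imposed.

\begin{proposition}\label{fin}
Assume (F). The restrictions to $\omega$ of the solutions $u_\Omega$, $\Omega\in\Ow$, are dense in the set of local flows for the norm of $L^2(0,T;H^1(\omega))$. In particular, $J_T^*$ is the infimum of $T^{-1}\int_0^Tj(U)\,dt$ over all local flows.
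\end{proposition}

\begin{proof}
Each restriction is a local flow. Conversely, extend a local flow $U$ solenoidally to $\R^2$, and put $U=u_0$ for $t<0$. Then $\cR(U)=1_{t<0}\,\cN(u_0)$ in $V^*(\omega)$. Let $G$ be the convolution of $U$ in time with a mollifier supported in $(0,h)$. Then $G(0)=u_0$. As $h\to0$, $G\to U$ in $L^2(H^1)\cap L^4(L^4)$, and hence $\cR(G)\to0$ in $L^2(0,T;V^*(\omega))$.

Fix $h$ small. By \eqref{dual} and dominated convergence, $\cR(G)$ is also small in $L^2(0,T;V^*(\omega_\sigma))$ for small $\sigma$. Extend $G$ by $G(T)$ after time $T$, and apply \eqref{e2} with $C=\omega_\sigma$, $\tau=T$ and $k=0$. The constant $K_0$ is bounded independently of $h$ and $\sigma$.
\end{proof}

\begin{remark}
The force must be able to supply unlimited energy. If $f\in L^2(\R^2)$, then $\|u_\Omega(t)\|\le\|u_0\|+t\|f\|$ for every $\Omega$, and Theorem~\ref{hold} fails for large steady flows. For the same reason the domains cannot be confined to a fixed disc.
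\end{remark}

\section{Proof of \eqref{g1} and \eqref{g2}}\label{s6}

The lower bound below is a strict dissipativity inequality, of the kind used for turnpike theorems in \cite{TZ}.

\begin{theorem}\label{main}
Assume (F).
\begin{itemize}
\item[i)] Inequality \eqref{g1} holds for every $u_D\in H^1(\omega;\R^2)$.
\item[ii)] For every steady flow $\bar v$ there is $r>0$ such that \eqref{g2} holds whenever $\|u_D-\bar v\|_\omega<r$. For such a target there are also $v_*\in\cH(\omega)$, with $j(v_*)=J_s^*$, and $c>0$, such that
\begin{equation}\label{tp}
\frac\nu{4T}\int_0^T\|u_\Omega-v_*\|_\omega^2\,dt\le J_T(\Omega)-J_s^*+\frac cT\qquad\text{for all }\Omega\in\Ow,\ T\ge1 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
i) Every solution $v$ of \eqref{SNS} is a steady flow. Theorem~\ref{hold} gives a domain $\Omega'$ with $\limsup_TJ_T(\Omega')^{1/2}\le j(v)^{1/2}+(\nu\eps)^{1/2}$. This proves the second inequality in \eqref{g1}, and the first is clear.

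ii) Regard $\cN$ as a map from $\cH(\omega)$ to $V^*(\omega)$. Its zero set $\mathcal M$ is weakly sequentially closed. The range of $\cN'(\bar v)$ is closed, since its restriction to $V(\omega)$ is Fredholm. If $z\in V(\omega)$ annihilates this range, then $z=0$ by Lemma~\ref{hyp} i). So $\cN'(\bar v)$ is onto, and for all $v$ near $\bar v$ in $\cH(\omega)$,
\begin{equation}\label{obs}
\|\nabla z\|\le c\sup\{\langle\cN'(v)w,z\rangle:\ w\in\cH(\omega),\ \|w\|_\omega\le1\},\qquad z\in V(\omega).
\end{equation}
Let $v_*$ minimize $j$ on $\mathcal M$. Then $\|v_*-u_D\|_\omega<r$, so \eqref{obs} holds at $v_*$ if $r$ is small. Clearly $j(v_*)\le J_s^*$.

To prove equality, we show that $v_*$ is a limit of steady flows. Extend it solenoidally to a large disc $D$, and regard $\cN$ as a map from $\cH(D)$ to $V^*(\omega_\sigma)$. The analogue of \eqref{obs} at $v_*$ holds for this map, uniformly for small $\sigma$. Otherwise there would be $z_\sigma\in V(\omega_\sigma)$ of norm $1$ with $\cN'(v_*)^*z_\sigma\to0$ along a sequence $\sigma\to0$. By \eqref{obs} they would tend weakly to zero. Then $\langle\cN'(v_*)z_\sigma,z_\sigma\rangle\to\nu$, a contradiction.

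Thus $\cN'(v_*)$ has uniformly bounded right inverses. By \eqref{dual}, $\|\cN(v_*)\|_{V^*(\omega_\sigma)}\to0$. Since $\cN$ is quadratic, the contraction principle gives fields $v_\sigma\to v_*$ with $\cN(v_\sigma)=0$ in $V^*(\omega_\sigma)$. These are steady flows, and Theorem~\ref{stat} yields $J_s^*=j(v_*)$.

The Lagrange multiplier rule now gives $z\in V(\omega)$ with $j'(v_*)w=\langle\cN'(v_*)w,z\rangle$ for all $w\in\cH(\omega)$. By \eqref{obs}, $\|\nabla z\|\le cr$. Let $\Omega\in\Ow$ and $w=u_\Omega-v_*$ on $\omega$. Testing \eqref{NS} with $z$, we find
\[
j(u_\Omega)-J_s^*=\nu\|w\|_\omega^2+((w\cdot\nabla)z,w)-\frac d{dt}(w,z)\ge\frac\nu2\|w\|_\omega^2-\frac d{dt}(w,z)
\]
if $r$ is small. The triangle inequality also gives $j(u_\Omega)-J_s^*\ge\frac\nu2\|w\|_\omega^2-2J_s^*$. Multiply these two inequalities by $\theta=\min(1,T-t)$ and $1-\theta$, add, and integrate:
\[
T\big(J_T(\Omega)-J_s^*\big)\ge\frac\nu2\int_0^T\|w\|_\omega^2\,dt+(u_0-v_*,z)-\int_{T-1}^T(w,z)\,dt-J_s^* .
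\]
Young's inequality gives \eqref{tp}.

In particular $J^*_{T,R}\ge J_T^*\ge J_s^*-c/T$. By i), $\lim_R\limsup_TJ^*_{T,R}\le J_s^*$. Since $J^*_{s,R}\downarrow J_s^*$, both limits in \eqref{g2} follow.
\end{proof}

\section{Targets for which the stationary problem fails}\label{s7}

A fast steady flow cannot resemble an isolated vortex, by the argument of Prandtl and Batchelor \cite{Ba}. An unsteady flow can, because it may replace the vortex before viscosity has worn it down.

\begin{theorem}\label{fail}
Assume (F). Let $\Psi\in C_c^\infty(\omega)$ be nonzero and radial about some point. Let $u_*=\gp\Psi$ and $u_D=\alpha u_*$. Then
\[
\liminf_{\alpha\to\infty}\alpha^{-2}J_s^*>0\qquad\text{and}\qquad\lim_{\alpha\to\infty}\alpha^{-2}\limsup_{T\to\infty}J_T^*=0 .
\]
In particular, \eqref{g3} holds.
\end{theorem}

\begin{proof}
\textbf{1. The stationary value.} If the first assertion fails, there are solutions $v=\alpha\gp\psi_\alpha$ of \eqref{SNS} with $\psi_\alpha\to\Psi$ in $H^2(\omega)$ along a sequence $\alpha\to\infty$. Let $h$ be a smooth function vanishing near $0$. For large $\alpha$ the function $h(\psi_\alpha)$ has compact support in $\omega$, and it converges to $h(\Psi)$ in $H^2$.

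Test \eqref{SNS} with $\vp=\gp h(\psi_\alpha)$, extended by zero. This field is parallel to $v$, so the convective term equals $(\nabla|v|^2/2,\vp)=0$. Hence
\[
\nu\alpha\,(\Delta\psi_\alpha,\Delta h(\psi_\alpha))=(f,\vp)=O(1).
\]
In the limit, $(\Delta^2\Psi,h(\Psi))=0$. Letting $h$ tend uniformly to the identity gives $\|\Delta\Psi\|=0$, a contradiction.

\textbf{2. The dynamic value.} By Proposition~\ref{fin} it suffices to construct a local flow of small mean cost. Put $\eps=1/\alpha$. Let $g\in C_c^\infty(\R^2)$ equal $\curl f$ on $\omega$, and let $\mathsf K$ be the Biot--Savart kernel. We solve
\begin{equation}\label{vort}
\partial_t\zeta+\widehat U\cdot\nabla\zeta=\eps\nu\Delta\zeta+\eps^2g,\qquad\widehat U=\mathsf K*\zeta+(b(t),0),
\end{equation}
in $L^1\cap L^\infty(\R^2)$, starting from $\eps\curl u_0$. The function $b$ will be piecewise constant. At certain times we shall also redefine $\zeta$ outside $\omega$. The field $U(x,t)=\alpha\widehat U(x,\alpha t)$ is still a local flow. Indeed $V(\omega)=\gp H_0^2(\omega)$, so the definition only requires the vorticity equation in $\omega$.

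Let $\omega\subset\{|x|<R\}$, $\zeta_*=\Delta\Psi$ and $m=1+\|\zeta_*\|_{L^\infty}$, and fix a large number $\Lambda$. We describe a cycle of length $\Lambda+2$ which starts and ends with $|\zeta|\le m$ on $\omega$. This bound holds initially if $\eps$ is small.

\emph{Emptying $\omega$.} Replace $\zeta$ by $\zeta1_\omega$. For one unit of time, the $L^1$ and $L^\infty$ estimates give $|\mathsf K*\zeta|\le c_0$, with $c_0$ independent of $b$ and of $\eps\le1$. Take $b=c_0+2R+1+\nu$. Then
\[
m\exp\big((x_1+R-(2R+1)t)/\eps\big)+\eps^2t\|g\|_{L^\infty}
\]
is a supersolution that dominates $\pm\zeta$. After one unit of time, $|\zeta|\le c\eps$ on $\omega$.

\emph{Bringing in a new vortex.} Restart the clock, and replace $\zeta$ by $\zeta1_\omega+\zeta_*(x_1+2R,x_2)$. The added term vanishes on $\omega$. Take $b=2R$ for one unit of time and $b=0$ for $\Lambda$ further units. Since $\Psi$ is radial, $\bar\zeta=\zeta_*(x_1+2R(1-t)_+,x_2)$ solves \eqref{vort} with $\eps=0$. The difference $\xi=\zeta-\bar\zeta$ satisfies
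\[
\partial_t\xi+\widehat U\cdot\nabla\xi-\eps\nu\Delta\xi=-(\mathsf K*\xi)\cdot\nabla\bar\zeta+\eps\nu\Delta\bar\zeta+\eps^2g .
\]
We have $\|\mathsf K*\xi\|_{L^\infty}+\|\mathsf K*\xi\|_\omega\le c\|\xi\|_{L^1\cap L^\infty}$. So Gronwall's inequality gives $\|\xi\|_{L^1\cap L^\infty}\le c_\Lambda\eps$ throughout this phase. For small $\eps$ we end with $|\zeta|\le m$, and the cycle can be repeated with the same constants.

For such $\eps$, the norm $\|\widehat U-u_*\|_\omega$ is bounded independently of $\Lambda$ during the first two units of each cycle. During the remaining $\Lambda$ units it is at most $c_\Lambda\eps$. Therefore
\[
\alpha^{-2}\limsup_{T\to\infty}J_T^*\le c/\Lambda+c_\Lambda\eps^2 .
\]
Let $\alpha\to\infty$ and then $\Lambda\to\infty$.
\end{proof}

\section{Conclusion}

We compared dynamic and stationary shape design for planar flow with no restriction on the Reynolds number. When the domain may be large, the stationary value can always be approached by a single static shape over an infinite horizon, even if the steady flows involved are unstable. Near every steady target it is the exact long-time value. For strong vortex targets it overestimates that value by an arbitrarily large factor.

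The results have limits. Our domains are large and finely perforated, and we give no estimate of their size. When the steady flow is unstable, the channels are positioned exactly, and we do not claim that Theorem~\ref{hold} survives a perturbation of the shape or of the initial state. We have not shown that $J_T^*$ converges for every target. Finally, the shapes behind Theorem~\ref{fail} depend on $T$. To obtain the same gain with one bounded domain, the walls would have to sustain a prescribed oscillation forever. Whether they can do so remains open.

\end{document}
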